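\documentclass{article}
\usepackage{bm}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\vv}{{\bm v}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\eps}{\epsilon}

\title{The Size of Refinements for Conditionally Optimal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Preliminaries}

We study lower confidence bounds on the mean in the setting of Bissias~\cite{bissias}, rescaled so that the support set is
\begin{equation}
    S^m = \left\{0, \tfrac{1}{m-1}, \tfrac{2}{m-1}, \ldots, 1\right\}.
\end{equation}
A sample consists of $n \geq 2$ independent draws from a distribution $F$ on $S^m$, whose mean is written $E[F]$. Samples that differ by a permutation are identified, and $\Omega^m$ is the set of all samples. The level $\alpha \in (0,1)$ is arbitrary but fixed.

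Each total preorder on the samples has a best bound consistent with it~\cite{buehler,lmb,bissias}, obtained by minimizing the mean over a set of distributions. Bissias shows that this search can be confined to a \emph{refinement}, namely the distributions on a small subset of $S^m$. Whatever the value of $m$, three points suffice for a quantile preorder and $2n+1$ for the low lexicographic order. We ask how many points are needed when the order is only known to be monotone.

\begin{definition}
    For samples $\x, \y$ we write $\x \leq \y$ if $x_{(i)} \leq y_{(i)}$ for every $i$. A total preorder $R$ is \emph{monotone} if $\x \leq \y$ implies $\x \lesssim_R \y$. Its \emph{upper set} at $\x$ is $\Omega(\x, R) = \{\y : \x \lesssim_R \y\}$.
\end{definition}

\begin{definition}
    For $C \subseteq S^m$, let $\mathcal{F}_C(\Omega', \alpha)$ be the closure of the set of distributions $F$ on $C$ with $P_F[\Omega'] > \alpha$. Put
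    \begin{equation}
        B^*_{R,k}(\x) = \min\{E[F] : F \in \mathcal{F}_C(\Omega(\x,R), \alpha),\ |C| \leq k\}.
    \end{equation}
    The \emph{conditionally optimal bound} is $B^*_R = B^*_{R,m}$.
\end{definition}

\begin{definition}
    The \emph{refinement gap} $\Gamma(n,k)$ is the supremum of $B^*_{R,k}(\x) - B^*_R(\x)$ over all $m$, all monotone total preorders $R$ on $\Omega^m$, and all $\x \in \Omega^m$.
\end{definition}

We prove the following for every $\alpha$. All of the lower bounds come from monotone total orders.
\begin{enumerate}
    \item For $n = 2$, three points always suffice. For each $n \geq 3$, no fixed number does (Theorems~\ref{thm:two} and~\ref{thm:three}).
    \item $\Gamma(n,k) \leq \min\{1/k,\ 10^4 n/k^2\}$ (Theorem~\ref{thm:upper}). Thus $O(\sqrt{n/\eps})$ points give accuracy $\eps$, uniformly in the order, the mesh and the level.
    \item The factor $n$ is optimal up to a logarithm (Theorem~\ref{thm:factor}), and for each fixed $n \geq 43$ we have $\Gamma(n,k) = \Theta(k^{-2})$ (Theorem~\ref{thm:exponent}). For these $n$ an exact refinement can require at least a constant times $\sqrt{m}$ points.
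\end{enumerate}
We do not determine the rate of decay for $3 \leq n \leq 42$, and the constant in Theorem~\ref{thm:exponent} is not uniform in $n$.

\subsection{Known support bounds}

The closest result for general monotone orders is that of Phan and Learned-Miller~\cite[Lemma 3.1]{phan}, who obtain error $1/k$ from $k$ equally spaced points. The first term in Theorem~\ref{thm:upper} is their rounding argument. For the second term the points are allowed to depend on the order and the sample, as they do in~\cite{bissias}.

For independent observations that need not share a distribution, two points per observation suffice under mean constraints~\cite{hoeffding}. That reduction does not preserve identical distributions, and there the work we know of, apart from~\cite{bissias}, concerns sums. For $n = 2$ and a given mean, Hoeffding and Shrikhande~\cite{hs} reduce to four points, and Meester~\cite{meester} to three on $[0,1]$. For upper tails of sums on $[0,\infty)$, Chi, Sun and Wang~\cite{chi} prove that two points suffice for every $n$. Our examples are not ordered by the sum.

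\section{Events and Costs}

It is convenient to choose an upper set first and the positions of the support points afterwards.

\begin{definition}
    An \emph{instance} $(\mathcal{X}, A, \theta)$ consists of a Borel set $\mathcal{X} \subset \mathbb{R}$ with least element $\bot$ and greatest element $\top$, a nonempty symmetric increasing Borel \emph{event} $A \subseteq \mathcal{X}^n$, and a nondecreasing \emph{cost} $\theta : \mathcal{X} \to \mathbb{R}$. A distribution $F$ on $\mathcal{X}$ is \emph{feasible} if $P_F[A] \geq \alpha$. We write $V$ for the infimum of $E_F[\theta]$ over feasible $F$, and $V_k$ for the infimum over feasible $F$ supported on at most $k$ points. A feasible $F$ attaining $V$ is \emph{optimal}.
\end{definition}

Throughout, $f$ is the indicator of $A$, $\delta_x$ is the point mass at $x$, and $Y_1, \ldots, Y_n$ are independent draws from the distribution under discussion.

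\begin{lemma}
\label{lem:mix}
    If $P_F[Y_1 \leq x] = 1$, then the derivative of $P_{(1-s)F + s\delta_x}[A]$ at $s = 0$ is at least $P_F[A](1 - P_F[A])$.
\end{lemma}
\begin{proof}
    Let $h = P_F[A \mid Y_2, \ldots, Y_n]$. The derivative is $nE[f(x, Y_2, \ldots, Y_n) - h]$. Since $f(x, Y_2, \ldots, Y_n) = 1$ whenever $h > 0$, this is at least $nE[h(1-h)]$. The claim follows from the Efron--Stein inequality~\cite{efron}, which states that $\operatorname{Var} f \leq \sum_i E[\operatorname{Var}(f \mid Y_j, j \neq i)]$.
\end{proof}

Taking $x$ to be the largest atom of $F$ shows that, for increasing $A$, the set $\mathcal{F}_C(A,\alpha)$ consists exactly of the feasible distributions on $C$. Hence $B_R^*(\x)$ and $B^*_{R,k}(\x)$ are the values $V$ and $V_k$ of the instance on $S^m$ with event $\Omega(\x,R)$ and cost $\theta(x) = x$. Conversely, every instance can be placed on a grid.

\begin{lemma}
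\label{lem:grid}
    Take an instance with $\theta(\bot) = 0$ and $\theta(\top) = 1$. For every $m \geq 2$ there are a monotone total order $T$ on $\Omega^m$ and a sample $\x$ such that, for all $k$,
    \begin{equation}
        B^*_{T,k}(\x) - B^*_T(\x) \geq V_k - V - \tfrac{1}{m-1}.
    \end{equation}
\end{lemma}
\begin{proof}
    Let $A^m$ consist of those $\bm s \in (S^m)^n$ that have a witness $\y \in A$ with $\theta(y_i) \leq s_i$ for all $i$. This set is nonempty, symmetric and increasing. Let $T$ list the samples outside $A^m$ and then those inside it, each part in lexicographic order of the order statistics. Then $T$ is monotone, and $A^m = \Omega(\x,T)$ for the first sample $\x$ of $A^m$. Rounding $\theta(Y_i)$ up to the grid gives $B_T^*(\x) \leq V + 1/(m-1)$.

    Now fix one witness for each element of $A^m$. For $s \in S^m$, let $\iota(s)$ be the greatest point of cost at most $s$ among $\bot$ and the finitely many entries of these witnesses. Applied entrywise, $\iota$ maps $A^m$ into $A$. So it carries a feasible distribution $F$ on at most $k$ grid points to a feasible distribution on at most $k$ points of $\mathcal{X}$, of cost at most $E[F]$. Thus $B^*_{T,k}(\x) \geq V_k$.
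\end{proof}

Any nonconstant cost can be normalized as in Lemma~\ref{lem:grid} by an increasing affine map.

\section{Exact Refinements}

\begin{theorem}
\label{thm:two}
    $\Gamma(2,3) = 0$.
\end{theorem}
\begin{proof}
    Let $A = \Omega(\x,R)$. Take an optimal $F$ with as few atoms as possible, and suppose that it has at least four. For a signed measure $\vv$ of total mass zero on these atoms, write
    \begin{equation}
        P_{F + t\vv}[A] = P_F[A] + tL(\vv) + t^2 Q(\vv), \qquad Q(\vv) = \sum_{x,y} f(x,y) v_x v_y.
    \end{equation}
    It suffices to find $\vv \neq 0$ with $L(\vv) = 0$ and $Q(\vv) \geq 0$. We can then move along $\vv$ or $-\vv$, staying feasible and not raising the mean, until an atom disappears.

    Call an atom $x$ \emph{high} if $(x,x) \in A$ and \emph{low} otherwise. Then $f = 0$ on pairs of low atoms and $f = 1$ on pairs of high atoms. Three atoms of one kind would carry a nonzero $\vv$ with $L(\vv) = 0$, and then $Q(\vv) = 0$. So the atoms are $x_1 < x_2 < x_3 < x_4$, of which the first two are low. Let $p_1, \ldots, p_4$ be their masses.

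    The sets $N_i = \{j : (x_i,x_j) \in A\}$ are upward closed and increase with $i$. They are distinct, since otherwise we could merge an atom into a smaller one without changing $P_F[A]$. The choice $N_1 = \emptyset$, $N_2 = \{3,4\}$ would give $N_3 = N_4$, so two cases remain.
    \begin{enumerate}
        \item If $N_1 = \emptyset$ and $N_2 = \{4\}$, then $P_F[A] = (p_3+p_4)^2 + 2p_2p_4$. A nonzero $\vv$ with $v_4 = 0$ and $L(\vv) = 0$ has $Q(\vv) = v_3^2 \geq 0$.
        \item If $N_1 = \{4\}$ and $N_2 = \{3,4\}$, then $P_F[A] = 1 - (p_1+p_2)^2 - 2p_1p_3$. Here $\vv = (p_1,-p_1,-p_3,p_3)$ has $L(\vv) = 0$ and $Q(\vv) = 2p_1p_3 > 0$. \qedhere
    \end{enumerate}
\end{proof}

For larger $n$ we force new atoms into the optimum one at a time.

\begin{definition}
    An instance with $2 \leq |\mathcal{X}| < \infty$ and strictly increasing cost is \emph{saturated} if every optimal distribution gives positive mass to every point.
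\end{definition}

In a saturated instance every optimal $F$ has $P_F[A] = \alpha$, since otherwise a little mass could be moved from $\top$ to $\bot$.

\begin{definition}
    Let $\bm c$ be a minimal sample of $A$ in which a point $a \neq \bot$ occurs at least twice. To \emph{split} $a$ at $\bm c$, insert a point $a^-$ immediately below $a$, with cost $\theta(a) - \eta$. Let a bar denote the map that replaces $a^-$ by $a$. The new event $A'$ is obtained from $\{\y : \bar{\y} \in A\}$ by removing every $\y$ that has $\bar{\y} = \bm c$ and contains $a^-$ at least twice.
\end{definition}

\begin{lemma}
\label{lem:split}
    For all small $\eta > 0$, splitting a saturated instance gives a saturated instance.
\end{lemma}
\begin{proof}
    Suppose that $\y \leq \y'$, that $\bar{\y} \in A$, and that $\y'$ is removed. Minimality gives $\bar{\y} = \bm c$, so $\y$ has at least as many copies of $a^-$ as $\y'$ and is removed too. Hence $A'$ is increasing.

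    Start from an optimal distribution of the old instance and move mass $t$ from $a$ to $a^-$. This saves $\eta t$ in cost and loses $O(t^2)$ in probability. By Lemma~\ref{lem:mix}, feasibility is restored by mixing in $\delta_\top$ with weight $O(t^2)$. The new optimal value is therefore below the old value $V$, so every new optimal distribution gives mass to $a^-$.

    Suppose that for a sequence $\eta \to 0$ some new optimal distribution misses an old point. A subsequence converges to a distribution $F$ that misses an old point and has $P_F[A'] \geq \alpha$. Its image $\bar F$ is feasible for $A$ and costs at most $V$. So $\bar F$ has full support and $P_{\bar F}[A] = \alpha$. The removed samples thus have probability zero under $F$, which forces $F(a^-) = 0$. But then $F = \bar F$ misses no old point, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:saturated}
    For all $n \geq 3$ and $N \geq 2$ there is a saturated instance with $N$ points whose event contains every sample with at least three entries $\top$.
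\end{lemma}
\begin{proof}
    Begin with $\mathcal{X} = \{\bot,\top\}$, costs $0$ and $1$, and the event that at least three entries equal $\top$. This instance is saturated because $0 < \alpha < 1$. We write samples as triples, omitting $n-3$ entries $\bot$.

    Suppose that $(a,a,a)$ is minimal, as it is initially for $a = \top$. After splitting $a$ there, $(a^-,a,a)$ is minimal. Split $a$ again at this sample, calling the new point $b$, so that $a^- < b < a$. Only $(a^-,b,b)$ is removed. Now $(b,b,b)$ lies in the event, and it is minimal because every smaller sample is at most $(a^-,b,b)$. We may therefore repeat both steps with $b$ in place of $a$. Each step adds one point and preserves saturation by Lemma~\ref{lem:split}. No removed sample has more than one entry $\top$.
\end{proof}

\begin{theorem}
\label{thm:three}
    $\Gamma(n,k) > 0$ for all $n \geq 3$ and all $k$. Moreover $\Gamma(2,2) > 0$.
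\end{theorem}
\begin{proof}
    A saturated instance with $k+1$ points has $V_k > V$ by compactness, so Lemma~\ref{lem:grid} gives a positive gap for large $m$. For $n \geq 3$ use Lemma~\ref{lem:saturated}. For $n = k = 2$, start from the event $\{(\top,\top)\}$ on two points and split $\top$.
\end{proof}

\section{Approximate Refinements}

Rearranging mass among nearby atoms has a second-order effect only when two observations fall among those atoms and together decide membership in $A$. We first bound the total of these effects by the first-order effect of moving mass from the bottom of the support to the top. For $a \leq b$, write
\begin{equation}
    \pi(a,b) = E[f(b,b,Y_3,\ldots,Y_n) - f(a,a,Y_3,\ldots,Y_n)].
\end{equation}

\begin{lemma}
\label{lem:crossing}
    Suppose that the $Y_i$ lie in $[\underline{x},\overline{x}]$, and that $\underline{x} \leq a_1 < b_1 \leq a_2 < \cdots < b_J \leq \overline{x}$. If $0 \leq q_j \leq \min\{P[Y_1 \leq a_j], P[Y_1 \geq b_j]\}$ for every $j$, then
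    \begin{equation}
    \label{eq:D}
        \sum_j q_j \pi(a_j,b_j) \leq D := E[f(\overline{x},Y_2,\ldots,Y_n) - f(\underline{x},Y_2,\ldots,Y_n)].
    \end{equation}
\end{lemma}
\begin{proof}
    Condition on $(Y_3,\ldots,Y_n) = \z$. The integrand defining $D$ is nonnegative, and at most one $j$ has $f(a_j,a_j,\z) = 0$ and $f(b_j,b_j,\z) = 1$. Suppose that $j$ is such an index. If $f(\underline{x},\overline{x},\z) = 1$, then symmetry and monotonicity give $f(\overline{x},Y_2,\z) = 1$ and $f(\underline{x},Y_2,\z) = 0$ whenever $Y_2 \leq a_j$. If $f(\underline{x},\overline{x},\z) = 0$, they give the same two equalities whenever $Y_2 \geq b_j$. In both cases the integrand has conditional mean at least $q_j$.
\end{proof}

\begin{theorem}
\label{thm:upper}
    For all $n$ and $k$,
    \begin{equation}
        \Gamma(n,k) \leq \min\left\{\frac{1}{k},\ \frac{10^4\, n}{k^2}\right\}.
    \end{equation}
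\end{theorem}
\begin{proof}
    Let $F$ be optimal for $A = \Omega(\x,R)$. For the first bound, divide $[0,1]$ into $k$ intervals of equal length and move the mass of each to its largest grid point.

    For the second bound we may assume that $k > 100\sqrt{n}$. Put $L = \lfloor k/10 \rfloor$, $i_0 = \lceil 9\sqrt{n}\, \rceil$, $t_i = i^2/(2L^2)$ and $\tau = t_{i_0}$. Then $i_0 \leq L$, $k \leq 11L$ and $40n/L^2 \leq \tau \leq 50n/L^2$. Partition $(\tau,1-\tau]$ into the \emph{blocks} $(t_i,t_{i+1}]$ and $(1-t_{i+1},1-t_i]$, for $i_0 \leq i < L$. A block $I$ of index $i$ has length $|I| \leq 3i/(2L^2)$. Give it the weights $q_I = t_i/2$ and $\eta_I = n/(Lq_I)$, so that
    \begin{equation}
    \label{eq:budget}
        \sum_I \eta_I |I|^2 \leq 2L \cdot \frac{9n}{L^3} = \frac{18n}{L^2} < \frac{\tau}{2}.
    \end{equation}

    Let $Q$ be the quantile function of $F$, and let $\mu_I^0$ be the image under $Q$ of Lebesgue measure on $I$. Put $\underline{x} = Q(\tau)$ and $\overline{x} = 1$. Consider the distributions
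    \begin{equation}
        H = (\tau - s)\delta_{\underline{x}} + \sum_I \mu_I + (\tau + s)\delta_{\overline{x}}, \qquad 0 \leq s \leq \tau/2,
    \end{equation}
    where each $\mu_I$ is a nonnegative measure on the support of $\mu_I^0$, with the same mass and first moment as $\mu_I^0$. They all satisfy $E[H] \leq E[F] + \tau + s$. The choice $s = 0$, $\mu_I = \mu_I^0$ stochastically dominates $F$ and so is feasible. Among the feasible choices, which form a compact set, take one minimizing
    \begin{equation}
        \Psi = s + \sum_I \eta_I \left(|I|^2 - \|\mu_I\|_2^2\right).
    \end{equation}
    Every term is nonnegative, so Inequality~\ref{eq:budget} gives $s \leq 18n/L^2 < \tau/2$. Hence $E[H] - E[F] \leq 68n/L^2 \leq 10^4 n/k^2$. It remains to count the atoms of $H$.

    Divide the atoms of each $\mu_I$ into disjoint groups of four consecutive atoms, with at most three left over. Fix a group in block $I$, with least atom $a$ and greatest atom $b$. It carries a signed measure $\vv$ with $\|\vv\|_2 = 1$ whose mass and first moment vanish, and along which the derivative of $P_H[A]$ vanishes. Choose its sign so that $\langle \mu_I,\vv \rangle \geq 0$. For small $t > 0$, adding $t\vv$ to $\mu_I$ lowers $\Psi$ by at least $\eta_I t^2$. So if there is any group at all, then $P_H[A] = \alpha$. We compute $\pi$ and $D$ under $H$, and note that $D > 0$ by Lemma~\ref{lem:mix}.

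    The sum $\sum_{x,y} v_x v_y f(x,y,\z)$ vanishes if $f(a,a,\z) = f(b,b,\z)$. It is always at least $-2$, because the positive and negative parts of $\vv$ each have mass at most $1$. Therefore adding $t\vv$ to $\mu_I$ and $\lambda t^2$ to $s$ changes $P_H[A]$ by at least
    \begin{equation}
        \left(nD\lambda - n(n-1)\pi(a,b)\right)t^2 - O(t^3).
    \end{equation}
    This move is feasible for small $t$ whenever $\lambda > (n-1)\pi(a,b)/D$, and it changes $\Psi$ by at most $(\lambda - \eta_I)t^2$. Minimality now gives $\eta_I \leq (n-1)\pi(a,b)/D$, and so $q_I \pi(a,b) > D/L$.

    A block of index $i$ has quantile mass at least $t_i$ on each side, of which at most $s \leq t_i/2$ has been moved across it. Lemma~\ref{lem:crossing} thus applies to the groups with weights $q_I$, and shows that there are fewer than $L$ of them. Hence $H$ has at most $4L + 6(L-1) + 2 \leq k$ atoms.
\end{proof}

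The proof uses only that $A$ is symmetric and increasing. By first rounding up to an arbitrarily fine grid, the same bound on $V_k - V$ follows for means of distributions on all of $[0,1]$, which is the setting of~\cite{phan}.

\section{Sharpness}

\subsection{Dependence on the sample size}

\begin{theorem}
\label{thm:factor}
    There is a constant $C_\alpha$ such that, for all $n$ and $k$,
    \begin{equation}
        \Gamma(n,k) \geq \frac{1}{4k} - C_\alpha \frac{\log n}{n}.
    \end{equation}
\end{theorem}
\begin{proof}
    We may assume that $n \geq 2/\alpha$. Take $m = n+1$ and $A = \{\y : y_{(i)} \geq i/n \text{ for all } i\}$. As in Lemma~\ref{lem:grid}, this is an upper set of a monotone total order. Distributions $F$ on $S^m$ correspond to nondecreasing sequences $b_i = P_F[Y_1 < i/n]$ in $[0,1]$. If $U_{(i)}$ are the order statistics of $n$ uniform variables, then
    \begin{equation}
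        E[F] = 1 - \frac{1}{n}\sum_{i=1}^n b_i, \qquad P_F[A] = P[U_{(i)} > b_i \text{ for all } i].
    \end{equation}
    Let $F$ be feasible with at most $k$ atoms. One of them is $1$, so $(b_i)$ takes at most $k$ values. If $l_i$ counts the indices $j < i$ with $b_j = b_i$, then $\sum_i l_i \geq n^2/(2k) - n/2$ by convexity.

    The spacing $U_{(i)} - U_{(i-l)}$ is distributed as $U_{(l)}$. By Chernoff's bound it is below $l/(2n)$ with probability at most $e^{-l/6}$. Put $b_i' = b_i + (l_i - 12\log n)_+/(2n)$. A union bound gives $P[U_{(i)} > b_i' \text{ for all } i] \geq \alpha - 1/n > 0$. The running maxima of $(b_i')$ define the same event, and so correspond to a distribution $F'$ with
    \begin{equation}
        P_{F'}[A] \geq \alpha - \frac{1}{n}, \qquad E[F'] \leq E[F] - \frac{1}{4k} + \frac{1}{4n} + \frac{6\log n}{n}.
    \end{equation}
    By Lemma~\ref{lem:mix}, mixing in $\delta_1$ with weight at most $2/(n\alpha(1-\alpha))$ makes $F'$ feasible.
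\end{proof}

Thus $1/(8k) \leq \Gamma(n,k) \leq 1/k$ for $k \leq n/(8C_\alpha \log n)$. Taking the largest such $k$ shows that the factor $n$ in Theorem~\ref{thm:upper} cannot be replaced by $o(n/\log n)$.

\subsection{Dependence on the number of points}

We now construct an instance whose optimum has a continuous part. The next lemma, proved in Appendix~\ref{app:digits}, supplies a family of events whose probabilities, when summed, lie strictly below their tangent at the uniform distribution $G_0$ on $[0,1)$. Lemma~\ref{lem:saturated} will let us combine the family into one event.

\begin{lemma}
\label{lem:gadget}
    There exist an integer $N \geq 3$, a constant $C$, a symmetric nondecreasing Borel function $\Phi : [0,1)^{38} \to \{0,\ldots,N\}$, and a number $\sigma(G) \in [0,2]$ for each distribution $G$ on $[0,1)$, with the following properties. Let $\Delta_i(G) = P_G[\Phi \geq i] - P_{G_0}[\Phi \geq i]$, and let $\Delta'(G)$ be the derivative of $\sum_{i=1}^N \Delta_i(G_0 + t(G - G_0))$ at $t = 0$. Then
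    \begin{enumerate}
        \item $\sum_{i=1}^N \Delta_i(G) \leq \Delta'(G) - \sigma(G)^2$;
        \item $|\Delta'(G)| \leq C\sigma(G)$, and $|\Delta_i(G)| \leq C\sigma(G)$ for all $i$;
        \item $\sigma(G)^2 \geq 1/(48k^2)$ if $G$ is supported on at most $k$ points.
    \end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:exponent}
    Let $n \geq 43$. There is $c = c(n,\alpha) > 0$ such that, for every $m$, some monotone total order $T$ on $\Omega^m$ and some sample $\x$ satisfy
    \begin{equation}
        B^*_{T,k}(\x) - B^*_T(\x) \geq \frac{c}{k^2} - \frac{1}{m-1} \qquad \text{for all } k.
    \end{equation}
    In particular $\Gamma(n,k) \geq c/k^2$, and $B^*_{T,k}(\x) = B_T^*(\x)$ requires $k \geq \sqrt{c(m-1)}$.
\end{theorem}
\begin{proof}
    By Lemma~\ref{lem:grid} it suffices to construct one instance in which $V_k - V$ is at least a positive constant times $k^{-2}$ for all $k$.

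    \medskip\noindent\emph{Step 1: a finite instance.}
    Take $N$ and $\Phi$ from Lemma~\ref{lem:gadget}. Take a saturated instance $(\mathcal{W},A_0,\theta_0)$ with points $w_1 < \cdots < w_N$ from Lemma~\ref{lem:saturated}, and write $P(H) = P_H[A_0]$. By compactness, saturation survives small changes of $\theta_0$. By Lemma~\ref{lem:mix}, $\{P = \alpha\}$ is a smooth hypersurface of the open simplex.

    Almost every linear function has only nondegenerate critical points on a given submanifold of Euclidean space~\cite[Section 1.7]{gp}. Almost every cost also has a unique optimal distribution, because $V$ is a concave function of the cost and each optimal distribution is a supergradient. So we may assume that the optimum $H^\circ$ is unique and is a nondegenerate minimum on the hypersurface. By the Lagrange condition, an increasing affine change of cost gives
    \begin{equation}
        \theta_0(w) = nP_{H^\circ}[(w,Y_2,\ldots,Y_n) \in A_0].
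    \end{equation}
    Nondegeneracy says that the Hessian of $P$ at $H^\circ$ is negative definite on the tangent space of the hypersurface. Subtracting a large multiple of the square of the differential makes it negative definite on all directions in the simplex. By continuity there are $K, c_1 > 0$ such that, for all $H, H'$ near $H^\circ$,
    \begin{equation}
    \label{eq:second}
        P(H) - P(H') \leq \gamma + K\gamma^2 - c_1|H - H'|^2, \qquad \gamma = \nabla P(H') \cdot (H - H').
    \end{equation}

    \medskip\noindent\emph{Step 2: the event.}
    Place $\mathcal{W}$ in $[1,\infty)$, choose $u_1 < \cdots < u_N < 0$, and let
    \begin{equation}
        \mathcal{X} = \{u_1,\ldots,u_N\} \cup [0,1) \cup \mathcal{W}.
    \end{equation}
    Points outside $\mathcal{W}$ are called \emph{new}, and a bar now denotes the map replacing each new point by $w_1$. Let $A$ be obtained from $\{\y : \bar{\y} \in A_0\}$ by removing the samples that satisfy any of the following conditions.
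    \begin{enumerate}
        \item[(a)] At least $40$ entries are new.
        \item[(b)] For some $i$, $y_{(2)} \leq u_i$ and $y_{(3)} \leq w_{N+1-i}$.
        \item[(c)] For some $i$, $y_{(1)} = u_i$, the entries $y_{(2)},\ldots,y_{(39)}$ lie in $[0,1)$, and $\Phi(y_{(2)},\ldots,y_{(39)}) \leq N - i$.
    \end{enumerate}
    Lowering a sample preserves (a) and (b). Lowering a sample that satisfies (c) either preserves (c), or makes $y_{(2)} \leq u_N$ and so gives (b) with $i = N$. Hence $A$ is increasing. Conditions (a) and (b) will hold the new masses in place, while in (c) the smallest observation selects one of the events $\{\Phi \geq j\}$.

    Let $\eps > 0$ be small. Describe a distribution $F$ on $\mathcal{X}$ by its image $H = \bar F$, by the vector $\z = (z_0,\ldots,z_N)$ with
    \begin{equation}
        F([0,1)) = \eps z_0, \qquad F(u_i) = \eps^{20} z_i,
    \end{equation}
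    and by its conditional distribution $G$ on $[0,1)$. If $z_0 = 0$, take $G = \delta_0$. We claim that
    \begin{equation}
    \label{eq:prob}
        P_F[A] = P(H) - \eps^{40}\Lambda(\eps,H,\z) + \eps^{58}\chi(\eps,H,\z)\, z_0^{38} \sum_{i=1}^N z_i \Delta_{N+1-i}(G),
    \end{equation}
    where $\Lambda$ and $\chi$ are polynomials, $\chi(0,H^\circ,\z) > 0$, and
    \begin{equation}
    \label{eq:leading}
        \Lambda(0,H,\z) = a_0(H) z_0^{40} + \sum_{i=1}^N a_i(H)(z_1 + \cdots + z_i)^2
    \end{equation}
    with every $a_i(H^\circ) > 0$.

    To see this, say that a sample has type $(p,q)$ if it has $p$ entries among the $u_i$ and $q$ entries in $[0,1)$. The probability of such samples carries the factor $\eps^{20p+q}$. A removed sample has $p + q \geq 40$, or $p \geq 2$, or type $(1,38)$. Only for type $(1,38)$ does removal depend on the positions within $[0,1)$. This gives Equation~\ref{eq:prob}, where $\eps^{40}\Lambda$ is the removed probability when $G = G_0$. The factor $\chi$ is $n!/(38!\,(n-39)!)$ times the probability that $n-39$ draws lie in $\mathcal{W}$ and, together with $39$ copies of $w_1$, form a sample in $A_0$.

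    Among removed samples, $20p + q = 40$ only for types $(0,40)$ and $(2,0)$. This gives Equation~\ref{eq:leading}, where for $i \geq 1$ the coefficient $a_i$ comes from the samples of type $(2,0)$ with $y_{(3)} = w_{N+1-i}$. All of the positivity claims follow by setting the remaining entries equal to $w_N$, since $n \geq 43$ leaves at least three of them.

    \medskip\noindent\emph{Step 3: the cost.}
    Let $F^*$ have $\z = \bm 1$, $G = G_0$ and $H = H^* := (1-t)H^\circ + t\delta_{w_N}$. By Lemma~\ref{lem:mix} we can choose $t = O(\eps^{40})$ so that $P_{F^*}[A] = \alpha$. We use the first-order condition for extremal distributions (see~\cite{mattner,meester}) as the definition of the cost:
    \begin{equation}
        \theta(x) = nP_{F^*}[(x,Y_2,\ldots,Y_n) \in A].
    \end{equation}
    This function is nondecreasing. Every removed sample has at least two new entries, so $\theta(x) \to \theta_0(\bar x)$ uniformly as $\eps \to 0$.

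    The excess cost $\ell = E_F[\theta] - E_{F^*}[\theta]$ is the derivative of $P_{F^* + t(F - F^*)}[A]$ at $t = 0$. Along this segment $H$ and $\z$ move linearly, and the conditional distribution on $[0,1)$ is $G_0 + (tz_0 + O(t^2))(G - G_0)$. Put $\xi = H - H^*$, $\zeta = \z - \bm 1$, $\gamma = \nabla P(H^*) \cdot \xi$ and $\rho = \eps^{58}\chi(\eps,H^*,\bm 1)$. Then $\rho$ has exact order $\eps^{58}$, and Equation~\ref{eq:prob} gives
    \begin{equation}
    \label{eq:ell}
        \ell = \gamma - \eps^{40}\,\nabla_{H,\z}\Lambda(\eps,H^*,\bm 1) \cdot (\xi,\zeta) + \rho z_0 \Delta'(G).
    \end{equation}

    \medskip\noindent\emph{Step 4: localization.}
    Let $F$ be feasible with $\ell \leq \eps^{40}$. All estimates below are uniform over such $F$ as $\eps \to 0$. The image $H$ is feasible for $A_0$, and $E_H[\theta_0] \leq E_{H^\circ}[\theta_0] + o(1)$. Since $H^\circ$ is the unique optimum, $\xi$, $\gamma$ and $\ell$ are all $o(1)$.

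    Let $r = P(H) - P_F[A]$ be the removed probability. By Inequality~\ref{eq:second} and Equation~\ref{eq:ell},
    \begin{equation}
        r \leq P(H) - \alpha \leq O(\eps^{40}) + 2\gamma_+ = O\left(\eps^{40}(1 + |\z|)\right).
    \end{equation}
    On the other hand, a sample is removed if its first $40$ entries lie in $[0,1)$ and the rest equal $w_N$. It is also removed if its first two entries are among the $u_i$, its third is at most $w_1$, and the rest equal $w_N$. Since $H(w_1)$ and $H(w_N)$ are bounded away from zero, $r$ is at least a positive constant times $\eps^{40}\max\{z_0^{40},(z_1 + \cdots + z_N)^2\}$. The two bounds together give $|\z| = O(1)$.

    \medskip\noindent\emph{Step 5: the second-order estimate.}
    Write $d = |\xi| + |\zeta|$ and $\sigma = \sigma(G)$. We compare each term of Equation~\ref{eq:prob} with its linearization at $F^*$. The first term is handled by Inequality~\ref{eq:second}.

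    For the second, note that $z^{40} - 1 - 40(z-1) \geq (z-1)^2$ for $z \geq 0$, and that the quadratic form in Equation~\ref{eq:leading} is positive definite in $z_1,\ldots,z_N$. As $\z$ is bounded, $\Lambda(\eps,H^*,\z)$ exceeds its tangent at $\bm 1$ by at least $c_2|\zeta|^2$, with $c_2 > 0$ independent of small $\eps$. Letting $H$ vary as well adds an error $O(|\xi|d)$.

    In the third term, each coefficient of $\Delta_j(G)$ is $\rho(1 + O(d))$, and so is $\rho z_0$. By parts 1 and 2 of Lemma~\ref{lem:gadget}, this term is at most $\rho z_0\Delta'(G) - \rho\sigma^2 + O(\rho\sigma d)$. Altogether,
    \begin{equation}
    \begin{split}
        0 \leq P_F[A] - \alpha \leq{}& \ell + K\gamma^2 - c_1|\xi|^2 - c_2\eps^{40}|\zeta|^2 - \rho\sigma^2 \\
        &+ O\left(\eps^{40}|\xi|d + \rho\sigma d\right).
    \end{split}
    \end{equation}
    Equation~\ref{eq:ell} gives $\gamma^2 \leq 2\ell^2 + O(\eps^{80}d^2 + \rho^2\sigma^2)$. We also have $\eps^{40}|\xi||\zeta| \leq \eps^{20}|\xi|^2 + \eps^{60}|\zeta|^2$ and $\rho\sigma d \leq \eps\rho\sigma^2 + O(\eps^{57}d^2)$. For small $\eps$ the negative terms absorb all of these errors, leaving
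    \begin{equation}
        \rho\sigma^2/2 \leq \ell + 2K\ell^2.
    \end{equation}
    Since $\ell = o(1)$, it follows that $\ell \geq \rho\sigma^2/4$.

    Fix such an $\eps$. Every feasible $F$ then has $\ell \geq \min\{\eps^{40},\rho\sigma(G)^2/4\}$. If $F$ is supported on at most $k$ points, so is $G$. Part 3 of Lemma~\ref{lem:gadget} therefore gives $V_k - V \geq \min\{\eps^{40},\rho/(192k^2)\}$, as required.
\end{proof}

\appendix

\section{Supporting Equidistribution Results}
\label{app:digits}

To prove Lemma~\ref{lem:gadget} we round a real-valued statistic to an integer, using further observations to randomize the rounding. Two classical devices are involved: the interleaving of binary digits that underlies Lebesgue's space-filling curve, and the fact that distances from the uniform distribution on a finite group multiply under convolution.

Let $d_t(y) = \lfloor 2^t y \rfloor \bmod 2$ be the $t$th binary digit of $y \in [0,1)$, and put
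\begin{equation}
    g(y) = \sum_{t \geq 1} d_t(y)\, 64^{-t}, \qquad W(y_1,\ldots,y_6) = \sum_{j=1}^6 2^{j-1} g(y_j).
\end{equation}
The function $g$ is increasing and right-continuous, with $g(0) = 0$. Let $Z$ be the sum of the values of $W$ on the six consecutive sextuples of $y_3,\ldots,y_{38}$. For a distribution $G$ on $[0,1)$, write $\phi(x) = G([0,x)) - x$.

\begin{lemma}
\label{lem:round}
    There is an absolute constant $C_0$ such that, for every $G$ and every real $a$,
    \begin{equation}
        \left| E_G\lfloor a + Z \rfloor - \left(a + E_G[Z] - \tfrac12\right) \right| \leq C_0 \int_0^1 \phi(x)^2\, dx.
    \end{equation}
\end{lemma}
\begin{proof}
    Let $\kappa = \sup|\phi|$. Since $\phi(x) + x$ is nondecreasing with values in $[0,1]$, a point where $|\phi| = b$ is an endpoint of an interval of length $b$ on which $|\phi|$ lies above the line falling from $b$ to $0$. Hence $\kappa^3 \leq 3\int\phi^2$.

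    Fix an integer $t \geq 0$ and put $h = 64^{-t}$. Let $W_t$ and $Z_t$ be formed from the first $t$ digits only, so that $0 \leq Z - Z_t \leq 6h$. The function $W_t$ is a bijection from sextuples of dyadic intervals of length $2^{-t}$ to the cyclic group $h\mathbb{Z}/\mathbb{Z}$. Each such interval has mass within $2\kappa$ of $2^{-t}$. So if $\nu$ is the distribution of $W_t$ and $u$ is uniform on the group, then $\|\nu - u\|_1 \leq 12 \cdot 2^t\kappa$.

    Since $\nu^{*6} - u = (\nu - u)^{*6}$, the distribution of $Z_t$ modulo $1$ is within $\beta = (12 \cdot 2^t\kappa)^6$ of $u$ in the same norm. For every real $b$, the mean fractional part of $b + Z_t$ is therefore within $h + \beta$ of $1/2$. Using
    \begin{equation}
        \lfloor a + Z_t \rfloor \leq \lfloor a + Z \rfloor \leq \lfloor a + 6h + Z_t \rfloor,
    \end{equation}
    we find that the left side of the claim is at most $7h + \beta$. If $\kappa = 0$, let $t \to \infty$. Otherwise choose $t$ with $\kappa^{-1/2} \leq 2^t < 2\kappa^{-1/2}$, which gives $7h + \beta \leq (7 + 24^6)\kappa^3$.
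\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
    Put $\omega(y) = y + g(y)$, $\sigma(G)^2 = \int\phi^2\, d\omega$ and $M = C_0 + 1$. The measure $d\omega$ has mass less than $2$, so $\sigma(G) \leq 2$. Define
    \begin{equation}
        \psi(y_1,\ldots,y_{38}) = \lfloor M\omega(\max\{y_1,y_2\}) + Z \rfloor.
    \end{equation}
    Let $\Phi$ be the sum of $\psi$ over all $38!$ permutations of its arguments, and let $N$ be the largest value of $\Phi$. Then $\sum_i \Delta_i(G) = 38!\,(E_G[\psi] - E_{G_0}[\psi])$.

    By Fubini's theorem,
    \begin{equation}
    \begin{split}
        E_G[\omega(\max\{Y_1,Y_2\})] &= \int \left(1 - (x + \phi(x))^2\right) d\omega(x), \\
        E_G[Z] &= 378\int (1 - x - \phi(x))\, dg(x).
    \end{split}
    \end{equation}
    Apply Lemma~\ref{lem:round} conditionally on $Y_1,Y_2$, and note that its error vanishes for $G_0$. This gives
    \begin{equation}
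    \label{eq:psi}
        \left| E_G[\psi] - E_{G_0}[\psi] - \lambda(\phi) + M\sigma(G)^2 \right| \leq C_0\,\sigma(G)^2,
    \end{equation}
    where $\lambda(\phi) = -2M\int x\phi\, d\omega - 378\int\phi\, dg$. Replacing $G$ by $G_0 + t(G - G_0)$ multiplies $\phi$ by $t$, so $\Delta'(G) = 38!\,\lambda(\phi)$. Part 1 now follows from $M - C_0 = 1$.

    Since $dg \leq d\omega$, the Cauchy--Schwarz inequality gives $\Delta'(G) = O(\sigma(G))$. By Inequality~\ref{eq:psi}, $\sum_i \Delta_i(G) = O(\sigma(G))$ as well. To bound a single $\Delta_i$, let $G_+$ and $G_-$ be the distributions for which $\phi$ is replaced by $\min\{\phi,0\}$ and $\max\{\phi,0\}$. Both $G$ and $G_0$ lie stochastically between $G_-$ and $G_+$, and $\sigma(G_\pm) \leq \sigma(G)$. Hence
    \begin{equation}
        \sum_i |\Delta_i(G)| \leq \sum_i \Delta_i(G_+) - \sum_i \Delta_i(G_-) = O(\sigma(G)),
    \end{equation}
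    which proves part 2.

    Finally, if $G$ is supported on at most $k$ points, they divide $[0,1)$ into at most $k+1$ intervals on which $\phi$ has slope $-1$. An interval of length $b$ contributes at least $b^3/12$ to $\int\phi^2\, dx$. By convexity, $\sigma(G)^2 \geq 1/(12(k+1)^2) \geq 1/(48k^2)$.
\end{proof}

\end{document}
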